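# Uniformly Robust Regionalizations for Localized SVMs Exist Only in Finite Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized support vector machine (SVM) divides the input space into regions and trains one SVM on each. Köhler and Christmann showed that it is totally stable provided that small changes in the data cause only small changes in the regions. We ask whether any regionalization method has this property. We admit all methods, randomized or not, whose regions are optimal in diameter and in number up to constant factors. In every metric space, a simple random method yields total stability up to a factor of order $\log^2 N$, where $N$ is the number of regions needed. Our main result is that no method can remove the dependence on $N$. In sufficiently high dimension, every admissible method has a data set on which replacing an arbitrarily small fraction of the points rearranges almost all regions. The same replacement changes the localized SVM by a constant, while the global SVM hardly moves. Hence a separable Banach space admits a uniformly robust regionalization method if and only if it is finite-dimensional. The construction also shows that no constant-factor approximation algorithm for $k$-means has uniformly stable clusters.

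## 1 Introduction

Consider inputs from a complete and separable metric space $\mathcal X$, outputs from a closed set $\mathcal Y\subseteq\mathbb R$, and a loss function $L$ that is convex and Lipschitz continuous in its last argument, with constant $|L|_1$. A *data set* is a finite set $D\subseteq\mathcal X\times\mathcal Y$, which we identify with its empirical measure. For $\lambda>0$ and a kernel $k$ with reproducing kernel Hilbert space $H$, the *support vector machine* is
$$f_{D,\lambda,k}:=\arg\min_{f\in H}\ \mathbb E_D[L(X,Y,f(X))]+\lambda\|f\|_H^2 .$$
Kernels are always bounded and measurable with separable $H$. We write $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}$, whereas $\|k_1-k_2\|_\infty$ is the ordinary supremum norm. By the representer theorem (Christmann et al., 2009), there is a subgradient $h$ of the loss at the solution with
$$f_{D,\lambda,k}=-\frac1{2\lambda}\,\mathbb E_D[h(X,Y)\,k(\cdot,X)],\qquad\text{so that}\qquad \|f_{D,\lambda,k}\|_\infty\le\frac{|L|_1\|k\|_\infty^2}{2\lambda}.\tag{1}$$

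*Total stability* (Christmann et al., 2018) means that the predictor changes little when $D$, $\lambda$ and $k$ all change little. With $\kappa:=\max_i\|k_i\|_\infty$ and $\tau:=\min_i\lambda_i$, Köhler and Christmann (2021, Theorem 2.1) proved
$$\|f_{D_1,\lambda_1,k_1}-f_{D_2,\lambda_2,k_2}\|_\infty\le\frac{|L|_1}{\tau}\big(\kappa^2\|D_1-D_2\|_{tv}+\Theta\big),\tag{2}$$
where
$$\Theta:=\frac{\kappa^2}{\tau}|\lambda_1-\lambda_2|+\frac12\|k_1-k_2\|_\infty+\kappa\sqrt{\|k_1-k_2\|_\infty}.$$
For data sets of the same size $n$, we have $\|D_1-D_2\|_{tv}=|D_1\triangle D_2|/n$. The bound (2) involves neither the sample size nor the geometry of $\mathcal X$.

On large data sets one often splits $\mathcal X$ into regions and trains an SVM on each (see, among others, Hsieh et al., 2014; Meister and Steinwart, 2016; Dumpert and Christmann, 2018). Köhler and Christmann extended (2) to these *localized SVMs*, in the $L_1$-norm and with an additional term for the distance between the two regionalizations. In practice the regions are computed from the data. Their conclusion is therefore conditional on the use of a statistically robust regionalization method, and they do not exhibit one.

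We determine when such a method exists. Section 2 gives a method for arbitrary $\mathcal X$ that loses only a squared logarithm of the number of regions. Section 3 contains the main result: in infinite dimension, no method has any modulus of continuity that is uniform over data sets. Randomization, overlapping regions and averaging over many regionalizations do not help. Unlike the failure of qualitative robustness for $\lambda\to0$ (Hable and Christmann, 2011), this happens for every fixed $\lambda$.

Particular local methods are known to deteriorate with the dimension. The constant in the lemma of Stone (1977) grows exponentially, a single *hub* can be the nearest neighbor of many points (Radovanović et al., 2010), and balanced Voronoi partitions can need exponentially many centers (Conroy et al., 2026). These effects concern exact nearest neighbors, and they do not rule out other ways of forming regions.

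The closest positive results come from the study of algorithms. Bender et al. (2024) partition an ordered set stably with constant expected cost per update. Yoshida and Ito (2022) bound the effect on Euclidean clustering of deleting a random point, whereas robustness concerns the worst point. For the random greedy procedure that we use, Censor-Hillel et al. (2016) bounded the number of changed centers, and Behnezhad et al. (2019) bounded the number of reassigned vertices when one edge of a graph changes. We know of no earlier lower bound that covers all data-dependent methods with arbitrary constant losses in both diameter and number of regions.

## 2 Total stability of localized SVMs with learned regions

Fix a resolution $r>0$. For a finite set $S\subseteq\mathcal X$, let $N(S,r)$ be the smallest number of closed balls of radius $r$ that cover $S$.

A *regionalization method* receives the inputs $S$ of a data set $D$. It returns, possibly at random, regions $\mathcal X_1,\dots,\mathcal X_B$, each containing an input, and weights $w_b:\mathcal X\to[0,1]$. The weight $w_b$ vanishes outside $\mathcal X_b$, and $\sum_b w_b$ is at most $1$ everywhere and equal to $1$ on $S$. Regions may overlap. With $D_b:=D\cap(\mathcal X_b\times\mathcal Y)$, the *localized SVM* is
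$$g_{D,\lambda,k}:=\sum_{b=1}^B w_b\cdot f_{D_b,\lambda,k}.$$
We call the method *$(C,K)$-admissible* if the following holds for every data set:

**(A1)** Every region has diameter at most $Cr$.

**(A2)** $\mathbb E[B]\le K\cdot N(S,r)$.

Conditions of this kind underlie the learning rates of localized SVMs. Small regions control the approximation error, and few regions control the estimation error. Either condition alone is trivially compatible with stability: use one region for all of $\mathcal X$, or one region for each input.

The *pivot method* is the procedure of Ailon et al. (2008), applied to balls. Go through the observations in uniformly random order. If the current input lies in no region yet, call the observation a *center*. Its region is the closed ball of radius $2r$ around its input, minus all earlier regions. The weights are the indicator functions of the regions.

**Theorem 2.1.** *The pivot method is $(4,1)$-admissible. Let $D_1,D_2$ be data sets of equal size with inputs $S_1,S_2$, and let $N:=\max_i N(S_i,r)$. If both runs use the same random order of $D_1\cup D_2$, then for all $\lambda_1,\lambda_2,k_1,k_2$,*
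$$\mathbb E\,\|g_{D_1,\lambda_1,k_1}-g_{D_2,\lambda_2,k_2}\|_{L_1(D_1)}\le\frac{|L|_1}{\tau}\Big(15\ln^2(2eN)\,\kappa^2\,\|D_1-D_2\|_{tv}+\Theta\Big).\tag{3}$$

No distance between regionalizations appears in (3). By Jensen's inequality, the same bound holds for the deterministic predictors $\mathbb E\,g_{D_i,\lambda_i,k_i}$. In finite dimension the logarithm is easy to remove, at the price of a value of $K$ that is exponential in the dimension.

**Proposition 2.2.** *On a normed space of dimension $d<\infty$ there is a $(2,5^d)$-admissible method that satisfies (3) with $5$ in place of $15\ln^2(2eN)$.*

## 3 Instability of localized SVMs in high dimension

### 3.1 The impossibility theorem

To compare partitions of two sets $S_1,S_2$ of size $n$, let $R_i(x)\subseteq S_i$ be the cell containing $x$, and define the *agreement*
$$\operatorname{agr}:=\frac1n\sum_{x\in S_1\cap S_2}\frac{|R_1(x)\cap R_2(x)|}{|R_1(x)\cup R_2(x)|}\in[0,1].$$
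A robust method would have agreement close to $1$ whenever $S_1$ and $S_2$ almost coincide.

**Theorem 3.1.** *For all $C,K\ge1$ and $\varepsilon\in(0,1)$ there is a $d_0$ with the following property. Let $\mathcal X$ be a separable Banach space of dimension at least $d_0$, possibly infinite. Let $r>0$, and fix any $(C,K)$-admissible method. Then there are sets $S_1,S_2\subseteq\mathcal X$ of equal size $n$ with $|S_1\triangle S_2|\le\varepsilon n$ such that:*

*(i) If the method returns partitions, then $\mathbb E[\operatorname{agr}]\le\varepsilon$ under every coupling of the two runs.*

*(ii) Let $\mathcal Y=\mathbb R$, $L(x,y,t)=|y-t|$ and $\lambda>0$. Let $k$ satisfy $\|k\|_\infty\le1$, and $k(x,x')\ge\kappa_0\ge0$ whenever $\|x-x'\|\le Cr$. Then $S_1\cup S_2$ can be labeled so that the resulting data sets satisfy*
$$\|D_1-D_2\|_{tv}\le\varepsilon\qquad\text{and}\qquad\|\mathbb E\,g_{D_1,\lambda,k}-\mathbb E\,g_{D_2,\lambda,k}\|_{L_1(D_1)}\ge\frac{\kappa_0-\varepsilon}{2\lambda}.$$

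For the Gaussian kernel $\exp(-\|x-x'\|^2/\gamma^2)$ on Euclidean space with $\gamma\ge Cr$, one can take $\kappa_0=1/e$. By (1), the distance in (ii) can never exceed $1/\lambda$, so the change is of the largest possible order. By (2), the two global SVMs differ by at most $\varepsilon/\lambda$.

**Remark 3.2.** Part (i) also applies to methods that look at the labels, since all labels can be taken equal. By Jensen's inequality, part (ii) also bounds $\mathbb E\|g_{D_1,\lambda,k}-g_{D_2,\lambda,k}\|_{L_1(D_1)}$ from below under every coupling.

Call a method *uniformly robust* if there is a function $\omega$ with $\omega(t)\to0$ as $t\to0$ such that
$$\|\mathbb E\,g_{D_1,\lambda,k}-\mathbb E\,g_{D_2,\lambda,k}\|_{L_1(D_1)}\le\frac{|L|_1\|k\|_\infty^2}{\lambda}\;\omega\big(\|D_1-D_2\|_{tv}\big)$$
for all $L,\lambda,k$ and all data sets of equal size with real labels.

**Corollary 3.3.** *A separable Banach space has a uniformly robust method that is $(C,K)$-admissible for some $C,K$ if and only if it is finite-dimensional.*

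The obstruction persists if the diameter is controlled only on average. This covers regions obtained from $k$-means clustering.

**Corollary 3.4.** *For all $C,K\ge1$ and $\varepsilon\in(0,1)$ there are $d$ and $M$ with the following property. Suppose that a randomized algorithm partitions each finite subset of Euclidean $\mathbb R^d$ into at most $KM$ clusters. Suppose also that its expected within-cluster sum of squares is at most $C$ times the optimum for $M$ clusters. Then there are sets $S_1,S_2$ of equal size $n$ with $|S_1\triangle S_2|\le\varepsilon n$ and $\mathbb E[\operatorname{agr}]\le\varepsilon$ under every coupling.*

### 3.2 The underlying family of data sets

These results follow from one geometric statement. We write $|\cdot|$ for the Euclidean norm and $z_I$ for the restriction of $z$ to a set $I$ of coordinates.

**Proposition 3.5.** *Let $R\ge1$ and $\eta\in(0,1)$. There are $d$, $n$ and a finite family $(S_q)_{q\in Q}$ of $n$-element subsets of $\{0,1\}^d$ with $N(S_q,1)\le\eta n$ and the following property. For any probability measures $\mu_q$ on $S_q\times S_q$, there are $q,q'\in Q$ and a set $I$ of coordinates such that $|S_q\setminus S_{q'}|\le\eta n$ and*
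$$\mu_q\big(|z-z'|\le R,\ z_I\ne z'_I\big)+\mu_{q'}\big(0<|z-z'|\le R,\ z_I=z'_I\big)\le\eta.\tag{4}$$

Think of $\mu_q$ as the law of two points drawn from the same region. Then (4) says that $z_I$ is almost constant within the regions chosen for $S_q$, and almost injective within those chosen for $S_{q'}$. Labels that depend on $z_I$ are preserved by the first regionalization and averaged out by the second.

The index set $Q$ is a finite graph that locally looks like a tree of large degree, and adjacent data sets share almost all their points. The relevant coordinates are attached to vertices of $Q$, called their *sites*. Two nearby points of $S_q$ differ only in coordinates whose sites are near $q$. A regionalization of $S_q$ therefore selects a distribution of sites near $q$, and in such a graph these distributions cannot vary slowly with $q$.

The difficulty is to make single points persist while every nearby pair is eventually broken up. We achieve this by reflecting Gaussian fields on a tree. One later step, Lemma A.6, rests on published theorems of geometric group theory.

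## 4 Discussion

The condition under which Köhler and Christmann obtain total stability of localized SVMs can be met in every input space up to a factor of order $\log^2N$. Among Banach spaces, it can be met uniformly exactly in finite dimension. Localization thus has a cost in robustness that the global SVM does not have, and no choice of admissible method removes it.

Our lower bound is qualitative. The dimension $d_0$ produced by the proof is enormous, and we obtain no rate. For fixed $C\ge4$ and $K\ge1$, the best dimension-free factor in (3) is unbounded in $N$ and at most of order $\log^2N$. Its true growth remains open. We also do not know whether part (ii) of Theorem 3.1 has a counterpart for regions that depend on the labels.

## A Auxiliary results

### A.1 Auxiliary results regarding stability

**Lemma A.1.** *Let $D'=D\cup\{v\}$ with $v\notin D$, and suppose that $N$ balls of radius $r$ cover the inputs of $D'$. Run the pivot method on $D$ and $D'$ with the same order. The expected number of observations whose center changes, counting $v$, is at most $3\ln^2(2eN)$.*

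The supermartingale below expresses the cancellation behind the result of Censor-Hillel et al. (2016). The tail bounds are the usual degree reduction of random greedy algorithms (Blelloch et al., 2012).

*Proof.* Generate the order by independent exponential clocks of rate $1$. Let $U_t,U'_t$ be the sets of unassigned observations in the two runs at time $t$, and put
$$W_t:=U_t\cap U_t',\qquad\Delta_t:=U_t\triangle U'_t,\qquad u_t:=|U_t\cup U_t'|.$$
No clock in $U_t\cup U'_t$ has rung yet, so $(U_t,U'_t)$ is a Markov chain. Each jump creates a center in some run, so there are at most $2N$ jumps.

Call two observations neighbors if their inputs are within distance $2r$, and let $\deg_t(z)$ count the neighbors of $z$ in $W_t$.

- If $z\in W_t$ rings, its neighbors in $W_t$ receive the same center in both runs, and its neighbors in $\Delta_t$ leave $\Delta_t$.
- If $z\in\Delta_t$ rings, then $\deg_t(z)$ observations move from $W_t$ to $\Delta_t$. Call these *gains*.

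It suffices to bound one plus the expected number of gains. Gains occur at rate $\sum_{z\in\Delta_t}\deg_t(z)$, and losses occur at least at this rate. Hence $|\Delta_t|$ is a supermartingale, and it starts at $1$.

Two tail bounds hold from any initial state. First, consider the condition "$z\in U_t\cup U'_t$ and $\deg_t(z)\ge j$". Once it fails it fails forever, and while it holds it is ended at rate at least $j$. Its probability is therefore at most $e^{-jt}$. Second, by the same argument, a given ball of radius $r$ contains at least $j$ elements of $W_t$ with probability at most $e^{-jt}$. Hence $\mathbb E|W_t|\le N/t$.

Put $\ell:=\ln(2N)$, and start the chain in any state with $|\Delta_0|\ge u_0/(2N)>0$. The expected rate of gains at time $t$ is at most $u_0|\Delta_0|$. By the first tail bound it is also at most
$$\frac\ell t\,\mathbb E|\Delta_t|+u_0\int_{\ell/t}^\infty e^{-jt}\,dj\le\frac{\ell+1}{t}\,|\Delta_0|.$$
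Use the former estimate on $[0,1/u_0]$ and the latter on $[1/u_0,t_1]$, where $t_1:=2N^2/u_0$. The expected number of gains after $t_1$ is at most $\mathbb E|W_{t_1}|\le|\Delta_0|$. Since $\ln(2N^2)\le2\ell$, the expected total from such a state is at most
$$(2+2\ell+2\ell^2)\,|\Delta_0|.\tag{5}$$

Return to the original chain, and let $\sigma$ be the first time with $|\Delta_t|\ge u_t/(2N)$. A jump strictly before $\sigma$ produces fewer than $u/(2N)$ gains, where $u$ refers to the state before the jump. The ringing clock is uniform among $u$ observations. So the $i$-th jump contributes at most $\mathbb E|\Delta|/(2N)\le1/(2N)$ such gains in expectation, and all jumps before $\sigma$ contribute at most $1$.

The jump at $\sigma$ contributes at most $\mathbb E|\Delta_\sigma|\le1$, and (5) applies afterwards. Counting $v$, we obtain $5+2\ell+2\ell^2\le3(1+\ell)^2$. ∎

**Lemma A.2.** *Let $D_1,D_2$ have size $n$. Suppose that each is given disjoint regions with indicator weights, and that the regions carry names. Let $M$ count the observations that lie in $D_1\triangle D_2$ or whose region changes its name. Then*
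$$\|g_{D_1,\lambda_1,k_1}-g_{D_2,\lambda_2,k_2}\|_{L_1(D_1)}\le\frac{|L|_1}\tau\Big(5\kappa^2\frac Mn+\Theta\Big).$$

*Proof.* Let $D_{i,c}$ be the part of $D_i$ in the region named $c$. Then $\sum_c|D_{1,c}\triangle D_{2,c}|\le2M$. If both parts are nonempty,
$$|D_{1,c}\cap D_{2,c}|\cdot\|D_{1,c}-D_{2,c}\|_{tv}\le2\,|D_{1,c}\triangle D_{2,c}|.$$
By (2), the observations that keep their name contribute at most $\frac{|L|_1}\tau(4\kappa^2M+n\Theta)$ to the sum of absolute differences. By (1), each of the at most $M$ others contributes at most $|L|_1\kappa^2/\tau$. ∎

### A.2 Auxiliary results regarding instability

Fix $R$ and $\eta$ as in Proposition 3.5. Choose integers $p\ge R^2$ and $m\ge2/\eta$, and put $\delta:=\eta/4$. Let $F$ be a finitely generated free group whose set $\mathcal A$ of *letters* (generators and their inverses) satisfies $|\mathcal A|\ge2p/\eta$. We write $|f|$ for word length and identify $F$ with its Cayley tree.

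Let $\Gamma:=F*\mathbb Z_m$ be the free product with a cyclic group, written multiplicatively. Every $w\in\Gamma$ has a unique normal form
$$w=f_0c_1f_1\cdots c_jf_j,\qquad c_i\in\mathbb Z_m\setminus\{1\},\quad f_i\in F\text{ reduced},\quad f_1,\dots,f_{j-1}\ne1.$$
We call the $c_i$ *switches* and the $f_i$ *syllables*. Let $\Gamma_0$ be the set of all $w\ne1$ with $f_0f_1\cdots f_j=1$. Every such $w$ has at least one switch.

Suppose that $\Gamma$ acts from the right on a set with a distinguished subset $O$. A normal form $w$ is *open from* $v$ if $vw'\in O$ for every prefix $w'$ of $w$, including the empty word and $w$ itself. For $w\in\Gamma_0$ and $t\in\mathbb N$, consider the following rule:

**Rule $(w,t)$.** For no $v$ is there an $f\in F$ of length $t$ that is open both from $v$ and from $vw$.

**Lemma A.3.** *There are a measure-preserving action of $\Gamma$ on a probability space, a set $O$ of probability at least $1-\delta$, and numbers $t(w)$ such that Rule $(w,t(w))$ holds for every $w\in\Gamma_0$.*

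*Proof.* It suffices to treat a single $w$ with an arbitrary $\delta_w>0$ in place of $\delta$. We can then choose $\sum_w\delta_w\le\delta$ and take the product of the spaces and of the sets.

*The action.* For $\rho\in(0,1)$, let $\nu$ be the centered Gaussian law on $\mathbb R^F$ with covariance $\rho^{|f^{-1}f'|}$. This is the stationary autoregressive process on the tree. Define
$$(\mathcal R\xi)(f):=2\rho^{|f|}\xi(1)-\xi(f).$$
The map $\mathcal R$ is an involution and fixes $\xi(1)$. It preserves $\nu$, because it changes the sign of $\xi-\rho^{|\cdot|}\xi(1)$, which is centered Gaussian and independent of $\xi(1)$.

Let $\omega=(\xi,\beta)$, where $\xi\sim\nu$ and $\beta\in\{\pm1\}^\Gamma$ is uniform and independent of $\xi$. For $f\in F$ and $c\in\mathbb Z_m$, put
$$\omega f:=\big(\xi(f\,\cdot),\beta(f\,\cdot)\big),\qquad \omega c:=\begin{cases}(\xi,\beta(c\,\cdot))&\text{if }\beta(1)=\beta(c),\\(\mathcal R\xi,\beta(c\,\cdot))&\text{otherwise.}\end{cases}$$
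These are measure-preserving right actions of $F$ and of $\mathbb Z_m$, so they define one of $\Gamma$. Put $h(\omega):=\xi(1)$. Then $h(\omega f)=\xi(f)$ and $h(\omega c)=h(\omega)$.

*The effect of $w$.* Modulo functions vanishing at infinity, $\mathcal R$ is multiplication by $-1$. The translations in $w$ compose to the identity. Hence the first component of $\omega w$ equals $\pm\xi$ plus a function vanishing at infinity. The sign is the product of the values of $\beta$ at the $2j$ distinct prefixes of $w$ that end just before or just after a switch. So with probability $1/2$ the sign is negative, and then
$$h(\omega f)+h(\omega wf)\to0\qquad\text{as }|f|\to\infty.\tag{6}$$

*The set.* Take $J$ independent copies $\omega_1,\dots,\omega_J$ with the diagonal action. Let $O$ be the event that

- (a) for every $i$, we have $|h(\omega_i)|\ge\alpha$, and $h(\omega_i\gamma)$ has the sign of $h(\omega_i)$ for all $\gamma\in\mathcal A\cup\{w\}$;
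- (b) for some $i$, we have $|h(\omega_if)+h(\omega_iwf)|<2\alpha$ for all $f$ of length $t$.

First choose $J$ large and then $\alpha>0$ small. The probability that one letter changes the sign of $h$ tends to $0$ as $\rho\to1$, and switches never change it. So (a) has probability at least $1-\delta_w/2$ for suitable $\rho$. By (6), the probability of (b) has lower limit at least $1-2^{-J}$ as $t\to\infty$. Thus $O$ has probability at least $1-\delta_w$ for large $t$.

Suppose that some $f$ of length $t$ is open both from $(\omega_i)_i$ and from $(\omega_iw)_i$. By (a), for every $i$ the numbers $h(\omega_if)$ and $h(\omega_iwf)$ have the sign of $h(\omega_i)$ and modulus at least $\alpha$. This contradicts (b). ∎

Fix these numbers $t(w)$ from now on.

**Lemma A.4.** *There are a finite set $\mathcal W\subseteq\Gamma_0$ and an $\ell\in\mathbb N$ with the following property. Consider any action and subset that satisfy Rule $(w,t(w))$ for all $w\in\mathcal W$. If a word in $\Gamma_0$ has at most $p$ switches and is open from some point, then all its syllables have length at most $\ell$.*

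*Proof.* Put $\ell_0:=0$. For $j\ge1$, let $d_j:=(j-1)(2\ell_{j-1}+1)$. Let $\mathcal W_j$ be the finite set of words in $\Gamma_0$ with $j$ switches and all syllables of length at most $d_j$. Put $\ell_j:=d_j+\max_{w\in\mathcal W_j}t(w)$, which is nondecreasing in $j$. We take $\mathcal W:=\bigcup_{j\le p}\mathcal W_j$ and $\ell:=\ell_p$, and prove the bound $\ell_j$ for $j$ switches by induction.

Let $w=f_0c_1\cdots c_jf_j\in\Gamma_0$ be open from $v$. Put $s_i:=f_0\cdots f_{i-1}$, so that $s_0=s_{j+1}=1$. The geodesics $\sigma_i:=[s_i,s_{i+1}]$, $0\le i\le j$, form a closed walk in the tree $F$.

Let $0<i<j$. A closed walk in a tree crosses each edge an even number of times. So each vertex $s$ of $\sigma_i$ lies on some $\sigma_{i'}$ with $0<|i-i'|<j$. The part of $w$ between these two visits to $s$ is an open word in $\Gamma_0$ with $|i-i'|$ switches. Its first or last syllable joins $s$ to an endpoint of $\sigma_i$. By induction, $s$ is within $\ell_{j-1}$ of that endpoint. Hence $|f_i|\le2\ell_{j-1}+1$, and $s_1$ and $s_j$ are at distance at most $d_j$.

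Let $s$ be the median of $1,s_1,s_j$. It lies on both $\sigma_0$ and $\sigma_j$, within distance $d_j$ of $s_1$ and $s_j$. Therefore $w=s\,w's^{-1}$ as a word, with $w'\in\mathcal W_j$. The word $s^{-1}$ is open from $vs$ and from $vsw'$, so $|s|<t(w')$. Thus $|f_0|,|f_j|\le\ell_j$. ∎

The next step is the periodic approximation of free group actions (cf. Bowen, 2003). We include the argument.

**Lemma A.5.** *There are a finite set $V_0$ with a right action of $\Gamma$, on which $\mathbb Z_m$ acts freely, and a distinguished subset $V$ with $|V|\ge(1-2\delta)|V_0|$ such that the following holds. If $w\in\Gamma_0$ has at most $p$ switches and is open from $v$, then its syllables have length at most $\ell$, and $vw\ne v$.*

*Proof.* Measure length in $\Gamma$ with the generators $\mathcal A\cup\mathbb Z_m$, and let $T:=\max_{w\in\mathcal W}(|w|+t(w))$. In the space of Lemma A.3, define the *type*
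$$\theta(\omega):=\{\gamma\in\Gamma:|\gamma|\le T,\ \omega\gamma\in O\}.$$
There are finitely many types. For a generator $a$, call a pair of types *$a$-compatible* if it equals $(\theta(\omega),\theta(\omega a))$ for some $\omega$.

Draw independent points $\omega_1,\dots,\omega_M$. Let $V_0:=\{1,\dots,M\}\times\mathbb Z_m$ with the natural action of $\mathbb Z_m$, and give $(i,c)$ the type $\theta(\omega_ic)$. All steps by elements of $\mathbb Z_m$ are then compatible. Fix a realization for which the frequencies of types converge to the law of $\theta$ as $M\to\infty$.

For a free generator $a$ of $F$, the law of $(\theta(\omega),\theta(\omega a))$ has both marginals equal to the law of $\theta$. Matching elements of $V_0$ in these proportions gives a permutation under which all but $o(M)$ steps are $a$-compatible. Let $a$ act by this permutation. This defines an action of $\Gamma$.

Call $v$ *sound* if all steps within distance $T$ of $v$ are compatible. All but $o(M)$ elements are sound. For sound $v$ and $|\gamma|\le T$, removing the letters of a shortest word for $\gamma$ one at a time gives
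$$\gamma\in\theta(v)\iff1\in\theta(v\gamma).$$
Let $V$ be the set of sound $v$ with $1\in\theta(v)$. It has the required size for large $M$. A violation of Rule $(w,t(w))$ at $v$, with $w\in\mathcal W$, would be visible in $\theta(v)$ and would contradict Lemma A.3. So Lemma A.4 applies and bounds the syllables.

Finally, $\Gamma$ is residually finite. Choose a finite quotient $\bar\Gamma$ in which all words of $\Gamma_0$ with at most $p$ switches and syllables of length at most $\ell$ are nontrivial. Replacing $(V_0,V)$ by $(V_0\times\bar\Gamma,V\times\bar\Gamma)$ ensures $vw\ne v$. ∎

It remains to replace $F$ by a finite group without creating new short relations. A *problem* in a group $G$ consists of cosets $p_1H_1,\dots,p_jH_j$ and finite excluded sets $\Phi_i\subseteq p_iH_i$. It is *insoluble* if there are no $g_i\in p_iH_i\setminus\Phi_i$ with $g_1\cdots g_j=1$. Its image in a quotient of $G$ consists of the images of the cosets and of the excluded sets.

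We quote three results, in the terminology of Groves and Manning (2023, Section 6). Let $G$ be a hyperbolic group and $\mathcal H$ a finite family of quasiconvex subgroups. The family has a finite *height*, which is zero exactly if all its members are finite. If the height is positive, $\mathcal H$ induces a finite almost malnormal family $\mathcal P$ of quasiconvex subgroups. Relative to $\mathcal P$, the group $G$ is hyperbolic and the members of $\mathcal H$ are full relatively quasiconvex.

By a *filling* we mean the quotient of $G$ by the normal closure of finite-index normal subgroups $N_P\lhd P$, $P\in\mathcal P$. It is an *$\mathcal H$-filling* if $N_P^g\subseteq H$ whenever $H\in\mathcal H$ and $H\cap P^g$ is infinite. By fullness, this holds once each $N_P$ lies in a suitable finite-index subgroup of $P$. *Sufficiently long* means that the $N_P$ avoid a suitable finite subset of $G\setminus\{1\}$.

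**(G1)** For sufficiently long $\mathcal H$-fillings, the quotient is hyperbolic, and the images of the members of $\mathcal H$ are quasiconvex and form a family of strictly smaller height (Agol et al., 2009; appendix to Agol, 2013; for families, Groves and Manning, 2023, Section 6).

**(G2)** Let $H_i\in\mathcal H$, $p_i\in G$ and $\Psi_i\subseteq H_i$. Suppose that no product $p_1t_1\cdots p_jt_j$ with $t_i\in H_i\setminus\Psi_i$ equals $1$. Then the kernel $\mathcal N$ of every sufficiently long $\mathcal H$-filling contains no such product with $t_i\in H_i\setminus\mathcal N\Psi_i$ (Groves and Manning, 2023, Theorem 6.5).

**(G3)** If $G$ is virtually special, then it is residually finite (Haglund and Wise, 2008). Moreover, there are finite-index subgroups $\dot P\le P$ such that every filling with $N_P\le\dot P$ is virtually special (Wise, 2021; Agol et al., 2016).

**Lemma A.6.** *Given finitely many insoluble problems in $F$ with finitely generated subgroups, there is a finite quotient of $F$ in which all their images are insoluble.*

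For empty excluded sets this is the theorem of Ribes and Zalesskii (1993). The excluded sets are what we need to obtain large girth.

*Proof.* The group $F$ is hyperbolic and virtually special, and its finitely generated subgroups are quasiconvex. We prove the assertion for all virtually special hyperbolic groups and quasiconvex subgroups, by induction on the height of the family $\mathcal H$ of subgroups involved.

If the height is zero, the problems involve only finitely many products, all nontrivial. Residual finiteness gives a finite quotient in which they remain nontrivial.

Otherwise, residual finiteness provides a sufficiently long $\mathcal H$-filling with $N_P\le\dot P$. By (G2), the problems remain insoluble in it. By (G1) and (G3), the induction hypothesis applies to it. ∎

## B Proofs

### B.1 Proofs for Section 2

*Proof of Theorem 2.1.* The regions have diameter at most $4r$. The inputs of distinct centers are more than $2r$ apart, so each ball of radius $r$ contains at most one of them. This proves admissibility.

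Pass from $D_1$ to $D_1\cap D_2$ by single deletions, and then to $D_2$ by single insertions. The inputs of every intermediate set are covered by $N$ balls. Name each region by its center. By Lemma A.1, the number $M$ in Lemma A.2 satisfies $\mathbb E[M]\le3\ln^2(2eN)\,|D_1\triangle D_2|$, which gives (3). ∎

*Proof of Proposition 2.2.* Fix a maximal $r$-separated subset of $\mathcal X$ and its Voronoi partition, and return the cells that contain an input. The cells have diameter at most $2r$. A ball of radius $r$ meets only cells whose net points lie within $2r$ of its center. Comparing volumes shows that there are at most $5^d$ of these. Lemma A.2 applies with $M=|D_1\triangle D_2|$. ∎

### B.2 Proofs for Section 3

*Proof of Proposition 3.5.* Take $V\subseteq V_0$ from Lemma A.5. For $v,v'\in V$, let
$$\mathcal L(v,v'):=\{f\in F: f\text{ is open from }v,\ vf=v'\}.$$
This is the set of labels of paths from $v$ to $v'$ in the finite graph induced on $V$ by the letters. It is therefore empty or a coset of the finitely generated group $\mathcal L(v',v')$. Put $\Lambda:=p\ell$.

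**(i) A finite quotient.** Consider the following problems in $F$.

- (a) The single coset $\mathcal L(v,v')$ for $v\ne v'$, and the single coset $\{f\}$ for $1\le|f|\le2\Lambda+2$. Nothing is excluded.
- (b) For $1\le j\le p$, for $v,v',u_i,u_i'\in V$ with $u_i'\in u_i\mathbb Z_m\setminus\{u_i\}$, and for $0\le i_0\le j$, the equation
$$f_0\cdots f_j=1,\qquad f_0\in\mathcal L(v,u_1),\quad f_i\in\mathcal L(u_i',u_{i+1})\ \ (0<i<j),\quad f_j\in\mathcal L(u_j',v').\tag{7}$$
Here we exclude $f_i=1$ for $0<i<j$, and we exclude $|f_{i_0}|\le\ell$.
- (c) The equations (7) with $v=v'$, excluding only $f_i=1$ for $0<i<j$.

The problems (a) are clearly insoluble. A solution of (b) or (c) would give a word in $\Gamma_0$ with $j$ switches that is open from $v$ and leads to $v'$, contrary to Lemma A.5. By Lemma A.6, there is a finite quotient $F\to Q$, $f\mapsto\bar f$, in which all these problems are insoluble.

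**(ii) A graph of large girth.** On $Q\times V$, identify $(q,v)$ with $(q\bar f,v')$ whenever $f\in\mathcal L(v,v')$. Call the classes $[q,v]$ *nodes*. Let $\mathcal G$ be the bipartite graph with edge set $Q\times V$ in which the edge $(q,v)$ joins the node $[q,v]$ to the *anchor* $(q,v\mathbb Z_m)$. The *site* of this edge is $q$.

Put $X_q:=\{[q,v]:v\in V\}$. By (a), $|X_q|=|V|$. Since $[q,v]=[q\bar a,va]$ whenever $a\in\mathcal A$ and $va\in V$,
$$|X_q\setminus X_{q\bar a}|\le2\delta|V_0|\le\eta|V|.\tag{8}$$

Consider a path or cycle of length $2j$, $1\le j\le p$, from $[q,v]$ to $[q,v']$. Its edges have the form
$$(q_1,u_1),(q_1,u_1'),\dots,(q_j,u_j),(q_j,u_j'),\qquad u_i'\in u_i\mathbb Z_m\setminus\{u_i\}.$$
By the definition of nodes, there are $f_i$ in the cosets of (7) with $q_i=q\bar f_0\cdots\bar f_{i-1}$ and $\bar f_0\cdots\bar f_j=1$. For $0<i<j$ we have $\bar f_i\ne1$. Otherwise (a) would give $u_i'=u_{i+1}$, and two consecutive edges would coincide.

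By (c), $v\ne v'$. Hence $\mathcal G$ has no cycle of length at most $2p$. By (b), each $\bar f_i$ is the image of a word of length at most $\ell$. Hence
$$\text{all sites on such a path lie in }\{q\bar f:|f|\le\Lambda\}.\tag{9}$$

**(iii) The Euclidean embedding.** We use the $\mathbb Z_2$-homology cover, as Arzhantseva et al. (2012) did for coarse embeddings. Join a new vertex $o$ to one vertex of each component of $\mathcal G$ by a new path of length $2p+1$. This creates no cycle and no new path of length at most $2p$ between old vertices.

Let $E$ be the resulting edge set and $d:=|E|$. Identify $z\in\{0,1\}^E$ with a set of edges, and let $\partial z$ be its set of vertices of odd degree. For a vertex $x$ of $\mathcal G$, put
$$Z_x:=\{z\in\{0,1\}^E:\partial z=\{x,o\}\},\qquad S_q:=\bigcup_{x\in X_q}Z_x.$$
The sets $Z_x$ are disjoint cosets of the cycle space, so they have a common size $\zeta$. Thus $|S_q|=n:=\zeta|V|$, and (8) gives $|S_q\setminus S_{q\bar a}|\le\eta n$.

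Flipping the coordinate $(q,v)$ maps $Z_{[q,v]}$ onto the set $Z_x$ of the anchor $x=(q,v\mathbb Z_m)$. Hence
$$N(S_q,1)\le\zeta|V_0|/m\le2n/m\le\eta n.$$

Let $z,z'\in S_q$ with $0<|z-z'|\le R$. The edge set $z\triangle z'$ is nonempty and has at most $p$ elements, so it is a forest. It has at most two vertices of odd degree, and these lie in $X_q$. It is therefore a path between two nodes of $X_q$, and (9) applies to it.

**(iv) Averaging.** For $q\in Q$ and $a\in\mathcal A$, let $I_{q,a}$ be the set of edges with a site $q\bar f$, where $f$ is a reduced word of length at most $\Lambda+1$ that begins with $a$. By (a), these sets are pairwise disjoint for fixed $q$. Define
$$\pi(q,a):=\mu_q\big(|z-z'|\le R,\ z\triangle z'\text{ meets }I_{q,a}\big).$$
A set of at most $p$ edges meets at most $p$ of the sets $I_{q,a}$, so $\sum_a\pi(q,a)\le p$. The map $(q,a)\mapsto(q\bar a,a^{-1})$ is a bijection of $Q\times\mathcal A$. Hence there is a pair $(q,a)$ such that, with $q':=q\bar a$,
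$$\pi(q,a)+\pi(q',a^{-1})\le2p/|\mathcal A|\le\eta.$$

Put $I:=I_{q,a}$. The first term of (4) equals $\pi(q,a)$. For the second term, let $z,z'\in S_{q'}$ with $0<|z-z'|\le R$ and $z_I=z'_I$. By (9), any edge of $z\triangle z'$ has a site $q'\bar f$ with $|f|\le\Lambda$. The word $f$ must begin with $a^{-1}$, since otherwise $af$ would be reduced and the edge would lie in $I$. So $z\triangle z'$ meets $I_{q',a^{-1}}$, and the second term of (4) is at most $\pi(q',a^{-1})$. ∎

*Proof of Theorem 3.1.* Apply Proposition 3.5 with $R:=2C$ and $\eta:=\varepsilon/(K+4)$. By the theorem of Dvoretzky (1961), every normed space $\mathcal X$ of sufficiently large dimension admits a linear map $\iota:\mathbb R^d\to\mathcal X$ with
$$r|z|/2\le\|\iota z\|\le r|z|.$$
Identify $z$ with $\iota z$. Then $N(S_q,r)\le\eta n$ in $\mathcal X$.

Run the method on $S_q$, put $n_b:=|S_q\cap\mathcal X_b|$, and define the probability measure
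$$\mu_q(\{(z,z')\}):=\frac1n\,\mathbb E\sum_bw_b(z)\,\frac{\mathbf 1\{z'\in\mathcal X_b\}}{n_b}.\tag{10}$$
By (A1), it is supported on pairs with $|z-z'|\le R$. By (A2), the diagonal has mass at most $\mathbb E[B]/n\le K\eta$.

Take $q,q',I$ from Proposition 3.5, and write $S_1,S_2,\mu_1,\mu_2$ for the corresponding sets and measures. Then $|S_1\triangle S_2|\le2\eta n\le\varepsilon n$ and
$$\mu_1(z_I\ne z_I')\le\eta,\qquad\mu_2(z_I=z_I')\le(K+1)\eta.\tag{11}$$

(i) For $z\in S_1\cap S_2$,
$$\frac{|R_1(z)\cap R_2(z)|}{|R_1(z)\cup R_2(z)|}\le\frac{|\{z'\in R_1(z):z_I'\ne z_I\}|}{|R_1(z)|}+\frac{|\{z'\in R_2(z):z_I'=z_I\}|}{|R_2(z)|}.$$
Summing over $z$ and taking expectations gives
$$\mathbb E[\operatorname{agr}]\le\mu_1(z_I\ne z_I')+\mu_2(z_I=z_I'),\tag{12}$$
which is at most $\varepsilon$ by (11).

(ii) Attach independent uniform signs to the elements of $\{0,1\}^I$, and let $\chi(z)$ be the sign attached to $z_I$. Give $z$ the label $\chi(z)/\lambda$, and write $g_i:=g_{D_i,\lambda,k}$. By (1), every local SVM is bounded by $1/(2\lambda)$. The subgradient of the loss at $z$ is therefore $-\chi(z)$, and (1) shows that the local SVM on $\mathcal X_b$ equals
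$$\frac1{2\lambda n_b}\sum_{z'\in S_i\cap\mathcal X_b}\chi(z')\,k(\cdot,z').$$
The regions do not depend on the labels, so
$$\frac{2\lambda}n\sum_{z\in S_i}\chi(z)\,\mathbb E\,g_i(z)=\int\chi(z)\chi(z')\,k(z,z')\,d\mu_i .$$
The mean of the right-hand side over $\chi$ is $\int\mathbf 1\{z_I=z_I'\}\,k\,d\mu_i$. By (11), this is at least $\kappa_0-\eta$ for $i=1$ and at most $(K+1)\eta$ for $i=2$.

For $i=2$, summing over $S_1$ instead of $S_2$ changes the left-hand side by at most $2\eta$. Hence some choice of $\chi$ satisfies
$$\frac{2\lambda}n\sum_{z\in S_1}\chi(z)\big(\mathbb E\,g_1(z)-\mathbb E\,g_2(z)\big)\ge\kappa_0-(K+4)\eta=\kappa_0-\varepsilon .$$
The left-hand side is at most $2\lambda\|\mathbb E\,g_1-\mathbb E\,g_2\|_{L_1(D_1)}$. ∎

*Proof of Corollary 3.3.* In finite dimension, Proposition 2.2 gives $\omega(t)=5t$. In infinite dimension, apply Theorem 3.1(ii) with $k\equiv1$ and $\varepsilon\to0$. It gives $\limsup_{t\to0}\omega(t)\ge1/2$. ∎

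*Proof of Corollary 3.4.* Apply Proposition 3.5 with $\eta:=\varepsilon/(K+4)$ and $R^2:=2C/\eta$, and put $M:=\lfloor\eta n\rfloor$. Since $N(S_q,1)\le M$, the optimal sum of squares for $M$ clusters is at most $n$.

Define $\mu_q$ by (10), with indicator weights. Then $\int|z-z'|^2\,d\mu_q$ is $2/n$ times the expected sum of squares, and hence at most $2C$. By Markov's inequality, $\mu_q(|z-z'|>R)\le\eta$. The diagonal has mass at most $K\eta$. For the pair $q,q'$ from Proposition 3.5, (4) and (12) now give $\mathbb E[\operatorname{agr}]\le(K+3)\eta\le\varepsilon$. ∎
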